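\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}

\title{On Zero Error Capacity of High-Dimensional Nearest Neighbor Error Channels: Beyond the Perfect Lee Code Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Nearest Neighbor Error (NNE) channel with a fixed number $n$ of levels and a growing dimension $d$. The inputs are the words of $\{0,\dots,n-1\}^d$, and at most one coordinate changes, by $\pm1$ and without wrap-around. Nakano and Wadayama derived the lower bound $\log_2(n^d/(2d+1))$ on the zero error capacity from perfect Lee codes, and showed that its error vanishes when $d$ is fixed and $n\to\infty$. We prove that in the opposite limit the error does not vanish for any multilevel alphabet. For every $n\ge3$ there is $c_n>0$ such that, for all sufficiently large $d$, a single use of the channel carries at least $(1+c_n)n^d/(2d+1)$ messages without error. The constant $c_n$ given by our construction is very small. A standard linear programming bound shows that no construction can have $c_n>1/(n-1)$.
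\end{abstract}

\section{Introduction}

The zero error capacity, introduced by Shannon \cite{shannon}, measures how fast one can communicate when no decoding error is allowed. It depends only on the confusion graph of the channel. Upper bounds are usually obtained from linear programming (LP) \cite{shannon} or from the Lov\'asz number \cite{lovasz}. Lower bounds require the construction of codes.

The $(d,n)$-NNE channel, studied by Nakano and Wadayama \cite{nw}, models $d$ memory cells with $n$ levels each, of which at most one drifts to an adjacent level. Its confusion graph $G_{d,n}$ joins two words when their $L_1$ distance is at most two. By averaging over the translates of a perfect Lee code, they showed that the independence number $\alpha$ and the capacity $\Theta$ of this graph satisfy
\begin{equation}\label{eq:nw}
\Theta(G_{d,n})\ \ge\ \alpha(G_{d,n})\ \ge\ \left\lceil\frac{n^d}{2d+1}\right\rceil .
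\end{equation}
They also showed that for fixed $d$ this bound is correct up to a factor $1+O(n^{-1})$.

In a memory, however, $n$ is small and $d$ is large. A typical word then has about $2d/n$ cells at an extreme level, and each of these can drift in only one direction. The generalized sphere-packing bound \cite{fvy,ck} therefore leaves room for an improvement of (\ref{eq:nw}) by a factor $n/(n-1)$. For $n=2$ this factor is attained asymptotically, by a theorem of Kabatianskii and Panchenko \cite{kp}. For $n\ge3$, the number $n^d/(2d+1)$ is the sphere-packing bound of the Lee metric on $\Z_n^d$, so a larger code must exploit the absence of wrap-around. The ternary channel has been studied in \cite{bgr,tolhuizen,gsssz}, and larger codes are known for some short lengths. To our knowledge, an asymptotic improvement by a constant factor has not been published for any $n\ge3$.

In this paper, we obtain such an improvement for every $n\ge3$. We prove that
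\[
1\ <\ \liminf_{d\to\infty}\frac{\alpha(G_{d,n})}{n^d/(2d+1)}
\ \le\ \limsup_{d\to\infty}\frac{\Theta(G_{d,n})}{n^d/(2d+1)}\ \le\ \frac{n}{n-1}.
\]
The first inequality is the contribution of the paper. The last is an instance of a known method. Our results concern fixed $n$, and do not decide whether the term $O(n^{-1})$ of \cite{nw} is sharp for fixed $d$.

The construction borrows several ideas. It starts from additive checksums, as used by Graham and Sloane \cite{gs}, and combines blocks by generalized concatenation, as in \cite{phelps,kp}. Nonlinear corrections to a checksum go back to Vasil'ev \cite{vasilev}. Removing sparse defects one scale at a time is an idea from fault-tolerant computation \cite{gacs}.

The paper is organized as follows. Section 2 fixes notation and reduces the problem to the construction of a checksum. Section 3 constructs the checksum, proves the lower and upper bounds, and restates them for the zero error capacity.

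\section{Preliminaries}

Throughout, $n\ge3$ is fixed and $Q=\{0,\dots,n-1\}$. The sum of the coordinates of a word $x$ is denoted by $|x|$, and the $i$-th unit vector by $\one_i$. All groups called $A,F,U,V$ are finite and abelian. Probabilities refer to uniform distributions.

\subsection{Confusion graph and zero error capacity}

\begin{Definition}
The $(d,n)$-NNE channel $W$ has input and output alphabet $Q^d$, and $W(y|x)>0$ exactly when $\|x-y\|_1\le1$. Its confusion graph $G_{d,n}$ joins distinct $x,x'\in Q^d$ when $\|x-x'\|_1\le2$. Its zero error capacity is $\Gamma(W)=\log_2\Theta(G_{d,n})$, where $\Theta(G)=\sup_k\alpha(G^{\boxtimes k})^{1/k}$ and $\boxtimes$ is the strong product.
\end{Definition}

Clearly $\alpha(G)\le\Theta(G)$. In the other direction we use the LP bound.

\begin{Theorem}[\cite{shannon,lovasz}]\label{thm:lp}
Give nonnegative weights to the cliques of a graph $G$ so that the cliques containing any one vertex have total weight at least $1$. Then $\Theta(G)$ is at most the sum of all the weights.
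\end{Theorem}

\subsection{Checksums}

\begin{Definition}
An \emph{arc} of $Q^b$ is a pair $e=(x,x+\one_i)$ with $x_i<n-1$. Its \emph{tail} is $x$ and its \emph{head} is $x+\one_i$. For a function $f$ we write $\Delta_ef=f(x+\one_i)-f(x)$.

A \emph{checksum} is any map $h:Q^b\to F$ into a group, and $\Delta_eh$ is the \emph{label} of $e$. The checksum is \emph{proper at $x$} if the arcs with tail $x$ have distinct labels. Its \emph{defect} $\delta(h)$ is the probability that it is not proper at a random word.
\end{Definition}

For example, $\sum_i ix_i \bmod b$ is proper everywhere and has $|F|=b$. More generally, a coordinate $x_s$ that enters a checksum through a term $sx_s$ is called a \emph{linear coordinate of weight $s$}. Our aim is a checksum with $|F|\le(1-c)b$ and negligible defect.

\subsection{Perfect Lee codes}

The residues $0,\pm1,\dots,\pm M$ are distinct modulo $2M+1$. Hence distinct vectors $u\in\Z^M$ with the same value of $\sum_j ju_j \bmod (2M+1)$ have $L_1$ distance at least $3$. This is the perfect Lee code of Golomb and Welch \cite{gw}. We use it as an outer code.

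\begin{Lemma}\label{lem:code}
Let $h:Q^b\to F$ be a checksum and let $M=\lceil d/b\rceil$. Then
\[
\alpha(G_{d,n})\ \ge\ \frac{1-Mb\,\delta(h)}{(2M+1)|F|}\;n^d .
\]
\end{Lemma}

\begin{proof}
Let $E\subseteq Q^b$ be the set of heads of the arcs at whose tails $h$ is not proper. Then $\Pr[E]\le b\,\delta(h)$. Classify the words $(x_1,\dots,x_M)\in(Q^b\setminus E)^M$ by the pair
\[
\Bigl(\sum_j j|x_j| \bmod (2M+1),\ \ \sum_j h(x_j)\Bigr).
\]
Suppose that distinct words $x,x'$ of one class have distance at most $2$. The Lee code forces $|x_j|=|x'_j|$ for all $j$. So the words differ in a single block $j$, where $x_j-x'_j=\one_i-\one_{i'}$. Then $x_j$ and $x'_j$ are the heads of two arcs with a common tail. Since $x_j\notin E$, we get $h(x_j)\ne h(x'_j)$, a contradiction.

Thus every class is an independent set. Take a largest class, keep the words that have its most frequent value in the last $Mb-d$ coordinates, and delete those coordinates.
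\end{proof}

\section{Upper and lower bounds for NNE channels of large dimension}

A coordinate at level $n-1$ has no outgoing arc, so it leaves a label unused. The difficulty is that the unused label depends on the word. In Sections 3.1 and 3.2 we arrange that one fixed label is rarely used. In Section 3.3 we take many copies of the resulting checksum and send the rare arcs to a small shared set of labels, which frees one label per copy. In Section 3.4 we make the defect negligible.

\subsection{Absorbers}

An absorber lends its unused labels to an additional variable $z$.

\begin{Definition}
An \emph{absorber} consists of a group $A$, a subset $S\subseteq A$, and a map $g:\Z_2\times Y\to A$, where $Y=Q^{|S|}$, with the following property. For every $(z,y)$, the labels $g(z,y+\one_i)-g(z,y)$ of the arcs with tail $y$ lie in $S$, are distinct, and differ from
\[
\psi(z,y)=g(z+1,y)-g(z,y).
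\]
The \emph{overflow} of the absorber is $\Pr[\psi(z,y)\notin S]$.
\end{Definition}

For example, let $A=\Z_{4n-1}$, $S=\{1,-1\}$ and $g(z,p,p')=(-1)^z(n+p-p')$. Then $\psi\in S$ only when $(p,p')=(n-1,0)$. In that case $\psi$ is the label that an increase of $p$ would have had. The next lemma iterates this example.

\begin{Lemma}\label{lem:absorber}
For every integer $t\ge0$ there is an absorber with overflow $(1-n^{-2})^t$.
\end{Lemma}

\begin{proof}
For $t=0$ take the trivial group and $S=\emptyset$. Given an absorber $(A,S,g)$, put $\Omega=A\setminus S$ and $Z=\Z_{4n-1}^{\Omega}$. Define
\[
A'=A\times Z,\qquad S'=(S\times Z)\cup\{(\omega,\zeta):\omega\in\Omega,\ \zeta_\omega=\pm1\}.
\]
The new word consists of the old word $y$, two coordinates $p_\omega,p'_\omega$ for each $\omega\in\Omega$, and a coordinate $x_s$ for each $s\in S'$ that is neither in $S\times\{0\}$ nor of the form $(\omega,\pm\one_\omega)$. It has $|S'|$ coordinates.

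For $\omega\in\Omega$, say that $p_\omega$, $p'_\omega$ and all $x_{(\omega,\zeta)}$ \emph{belong to} $\omega$. Let $\epsilon_\omega$ be $-1$ raised to the sum of $z$ and all coordinates that do not belong to $\omega$. Put $\xi_\omega=n+p_\omega-p'_\omega$ and
\[
g'=\Bigl(g(z,y)+\sum_{\omega\in\Omega}(p_\omega+p'_\omega)\,\omega,\ \ (\epsilon_\omega\xi_\omega)_{\omega\in\Omega}\Bigr)+\sum_s s\,x_s .
\]
At a given point let $\tau=(-2\epsilon_\omega\xi_\omega)_{\omega\in\Omega}$, and let $\tau^{\omega}$ be $\tau$ with its $\omega$-th entry replaced by $0$. Increasing one variable changes $g'$ as follows.
\[
\begin{array}{l|l}
\text{variable}&\text{change of }g'\\ \hline
z&(\psi(z,y),\ \tau)\\
y_i&(g(z,y+\one_i)-g(z,y),\ \tau)\\
x_{(\gamma,\zeta)}\quad(\gamma\in S)&(\gamma,\ \zeta+\tau)\\
x_{(\omega,\zeta)}\quad(\omega\in\Omega)&(\omega,\ \zeta+\tau^{\omega})\\
p_\omega&(\omega,\ \epsilon_\omega\one_\omega+\tau^{\omega})\\
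p'_\omega&(\omega,\ -\epsilon_\omega\one_\omega+\tau^{\omega})
\end{array}
\]
The entries below the first row lie in $S'$ and are distinct. It remains to compare them with the first row.

If $\psi(z,y)\in S$, the first entry lies in $S'$. It differs from the second row because $g$ is an absorber, from the third because $\zeta\ne0$ there, and from the others in its $A$-component.

If $\psi(z,y)=\omega\in\Omega$, the first entry lies in $S'$ exactly when $2\xi_\omega\equiv\pm1\pmod{4n-1}$. Since $1\le\xi_\omega\le2n-1$, this means $(p_\omega,p'_\omega)=(n-1,0)$. Then $\tau_\omega=\epsilon_\omega$, so the first entry equals that of $p_\omega$. But $p_\omega=n-1$ cannot be increased, so no arc has this label.

Hence $g'$ is an absorber, and its overflow is $1-n^{-2}$ times that of $g$.
\end{proof}

From now on we fix an absorber with positive overflow at most $1/128$, and put $a=|A|$ and $\Omega=A\setminus S$. Say that $y\in Y$ \emph{points to} $\omega\in\Omega$ if $\psi(z,y)=\omega$ for some $z\in\Z_2$. Since $\psi(1,y)=-\psi(0,y)$, we then have $\psi(z,y)=\pm\omega$ for both $z$. Moreover,
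\begin{equation}\label{eq:point}
\sum_{\omega\in\Omega}\Pr[y\text{ points to }\omega]\ \le\ \frac1{64}.
\end{equation}

\subsection{A checksum with a rarely used label}

\begin{Definition}
Let $X_0=Q$, and let $h_0$ be the map from $X_0$ to the trivial group. A word $x\in X_{l+1}$ consists of a word $y\in Y$, a word $x^\omega\in X_l$ for each $\omega\in\Omega$, and a coordinate $x_s$ for each $s\in S\times(A^l\setminus\{0\})$. Define $h_{l+1}:X_{l+1}\to A\times A^l$ by
\[
h_{l+1}(x)=\Bigl(g(|x|\bmod2,\,y)+\sum_{\omega\in\Omega}|x^\omega|\,\omega,\ \ \sum_{\omega\in\Omega}h_l(x^\omega)\Bigr)+\sum_s s\,x_s .
\]
\end{Definition}

By induction, $X_l=Q^{a^l}$. A word $x\in X_K$ is arranged on a tree whose nodes are the strings $v$ over $\Omega$ of length at most $K$. Each node $v$ has a subword $x^v$, consisting of the coordinates at or below $v$. Each inner node has an absorber word $y_v$. The tree edge from $v$ to $v\omega$ has \emph{letter} $\omega$. It is \emph{open} if $y_v$ points to $\omega$, and \emph{closed} otherwise.

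\begin{Lemma}\label{lem:tree}
The checksum $h_K$ is proper everywhere. For a node $v=\omega_1\cdots\omega_l$ and an arc $e$, the following hold.
\begin{enumerate}
\item[(i)] If $e$ changes $x^v$, and the $i$-th edge of the path to $v$ is open, then the $i$-th entry of $\Delta_eh_K$ is $0$ or $2\omega_i$.
\item[(ii)] If $e$ changes $y_v$, the entries of $\Delta_eh_K$ after the $(l+1)$-th are zero.
\item[(iii)] If $\Delta_eh_K=0$, then $e$ changes the coordinate of a leaf whose path from the root is entirely open.
\end{enumerate}
\end{Lemma}

\begin{proof}
Consider the arcs of $X_{l+1}$ with tail $x$, and let $z=|x|+1\bmod 2$. After $(\psi(z,y),0)$ is added to their labels, these become
\[
(g(z,y+\one_i)-g(z,y),\,0),\qquad s,\qquad(\omega,\ \Delta_eh_l),
\]
for an arc that changes $y_i$, $x_s$ or $x^\omega$, respectively. These values are distinct by induction, which proves properness. The same formulas give (i) and (ii) by induction. Labels of the first two kinds are nonzero. A label of the third kind is zero only if $\omega=\psi(z,y)$ and $\Delta_eh_l=0$. This gives (iii).
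\end{proof}

Let $k_0$ be a large integer, and put $k=ak_0$ and $K=k+k_0$.

\begin{Definition}
A \emph{site} is a node of depth $k$. For a site $v$ and $x\in X_K$, let $\mu_v(x)$ be the least number of closed edges on a root-to-leaf path through $v$. For $\omega\in\Omega$, let $u_v^\omega(x)$ be the number of closed edges with letter $\omega$ between the root and $v$. Let $u_v^{*}(x)\in\{0,1\}$ be the parity of $|x^v|$.

The site $v$ is \emph{$r$-near} at $x$ if $\mu_v(x)\le r$. An arc \emph{moves} $v$ if it changes $u_v^\omega$ for some $\omega\in\Omega\cup\{*\}$. An arc is \emph{$r$-relevant} if it moves a site that is $r$-near at its tail.
\end{Definition}

An arc changes at most one absorber word, and hence the state of at most one tree edge with each letter. It changes $u_v^*$ for at most one site. Together with Lemma \ref{lem:tree}(iii), this gives the following facts.
\begin{enumerate}
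\item[(F1)] We have $u_v^\omega\le\mu_v+1$ and $|\Delta_e\mu_v|\le1$. If $e$ does not move $v$, then $\Delta_e\mu_v=0$.
\item[(F2)] For a fixed arc $e$ and a fixed $\omega\in\Omega\cup\{*\}$, the nonzero numbers $\Delta_eu_v^\omega$ are all $1$ or all $-1$.
\item[(F3)] Every arc with $\Delta_eh_K=0$ is $0$-relevant.
\end{enumerate}

\begin{Lemma}\label{lem:est}
Fix positive integers $R$ and $w$. Let $D_v$ be the set of labels of the arcs that move the site $v$ and at whose tails $v$ is $R$-near. As $k_0\to\infty$, with implied constants depending only on $a,R,w$:
\begin{enumerate}
\item[(i)] $|D_v|\le k^{O(1)}4^k$;
\item[(ii)] $\sum_v\Pr[v\text{ is }R\text{-near}]\le k^{O(1)}64^{-k}$;
\item[(iii)] $\Pr[\text{at least }w\text{ sites are }R\text{-near}]\le k^{O(1)}64^{-wk_0}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
An arc that moves $v=\omega_1\cdots\omega_k$ changes either $x^v$ or the absorber word of an ancestor of $v$. By Lemma \ref{lem:tree}, the $i$-th entry of a label in $D_v$ lies in $\{0,2\omega_i\}$ for all but at most $R+1$ indices $i\le k$. Thus $|D_v|\le(ka)^{R+1}2^ka^{k_0}$. Since $a^{k_0}\le2^k$, this proves (i).

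Consider a node $l$ edges above the leaves. The absorber words are independent. By (\ref{eq:point}), the expected number of paths from this node down to a leaf with at most $R$ closed edges is at most
\begin{equation}\label{eq:paths}
\sum_{i\le R}\binom li a^i\,64^{-(l-i)}\ \le\ k^{O(1)}64^{-l}.
\end{equation}
Taking $l=K$ proves (ii).

For (iii), count ordered $w$-tuples of root-to-leaf paths through distinct sites, each with at most $R$ closed edges. Given some initial paths of the tuple, the next path has a first node outside their union. This node has depth at most $k$, and there are at most $wka$ choices for it. The absorber words at and below it are independent of those on the earlier paths. Applying (\ref{eq:paths}) with $l\ge k_0$ at each step bounds the expected number of tuples by $(k^{O(1)}64^{-k_0})^w$.
\end{proof}

\subsection{Removing the rarely used label}

Let $w\ge2$ be an integer, to be chosen in Lemma \ref{lem:seed}. We define
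\begin{gather*}
T=\lceil\log_2w\rceil+1,\qquad r^+=(w+2)(r+2),\\
r_1=0,\qquad r_{t+1}=r_t^++3w^2,\qquad R=r_{T+1},\\
s_1=(|\Omega|+1)\lceil2\log_2w\rceil,\qquad s_2=\lceil\log_2(6w^3)\rceil,\qquad N=Ts_1s_2 .
\end{gather*}
None of these numbers depends on $k_0$, and $N=O(\log^3w)$ for our fixed absorber. A word of $X_K$ is \emph{tame} if fewer than $w$ of its sites are $R$-near.

We first show that a few bits suffice to detect every relevant arc.

\begin{Lemma}\label{lem:detect}
If $r\ge0$ and $r^+\le R$, there is a map $\chi_r:X_K\to\{0,1\}^{s_1}$ that changes along every $r$-relevant arc with a tame tail, and changes only along $r^+$-relevant arcs.
\end{Lemma}

\begin{proof}
For $\omega\in\Omega\cup\{*\}$ let
\[
f^\omega=\sum_v\max\bigl\{0,\ \min\{(w+1)u_v^\omega,\ r^+-\mu_v\}\bigr\}.
\]
Let $\chi_r$ list the lowest $\lceil2\log_2w\rceil$ binary digits of each $f^\omega$. By (F1), the term of $v$ can change only along an arc that moves $v$ and at whose tail $v$ is $r^+$-near. This proves the second assertion.

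Now let $e$ be $r$-relevant with a tame tail. Choose a site $v$ that is $r$-near at the tail, and $\omega$ with $\sigma=\Delta_eu_v^\omega=\pm1$. At both ends of $e$ we have $\mu_v\le r+1$ and $u_v^\omega\le r+2$, so the term of $v$ equals $(w+1)u_v^\omega$. It contributes $w+1$ to $\sigma\Delta_ef^\omega$. At most $w-2$ other terms change. By (F1) and (F2), each contributes between $-1$ and $w+1$. Hence $0<\sigma\Delta_ef^\omega<w^2$, and $\chi_r$ changes.
\end{proof}

Let $U$ be an elementary abelian $2$-group whose order $m$ satisfies $4Na^K\le m<8Na^K$. Fix a map $\iota:U\to A^K$ that takes each value at most $8N$ times. Put $J=(U\setminus\{0\})^N$. We consider words $x=(x_j)_{j\in J}$ with blocks $x_j\in X_K$. An arc that changes block $j$ is also regarded as an arc of $X_K$.

For $j\in J$ and $1\le i\le N$, define
\[
\gamma_{j,i}=\bigl(\iota(j_i);\ \underbrace{j_i,\dots,j_i}_{i},0,\dots,0\bigr)\in A^K\times U^N .
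\]
The checksum constructed below gives an arc of block $j$ a label of the form
\begin{equation}\label{eq:label}
(\ell;\,j)+\sum_{i=1}^Nf_i\gamma_{j,i},\qquad f\in\{0,1,-1\}^N,
\end{equation}
where $\ell$ is its label under $h_K$. The $i$-th $U$-entry of (\ref{eq:label}) is
\begin{equation}\label{eq:digit}
(1+f_i)j_i+\sum_{i'>i}f_{i'}j_{i'} .
\end{equation}
The first term vanishes when $f_i\ne0$. This allows different blocks to share labels, and the following graph records where they might collide.

\begin{Definition}
Let $\LL(j,v)$ be the set of all elements (\ref{eq:label}) with $\ell\in D_v$. The graph $\HH_r(x)$ has vertex set $J$. Distinct $j,j'$ are adjacent if $\LL(j,v)\cap\LL(j',v')\ne\emptyset$ for some site $v$ that is $r$-near at $x_j$ and some site $v'$ that is $r$-near at $x_{j'}$. The word $x$ is \emph{good} if all its blocks are tame and every component of $\HH_R(x)$ has fewer than $w$ vertices.
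\end{Definition}

\begin{Lemma}\label{lem:good}
For fixed $w$ and $k_0\to\infty$, we have $\Pr[x\text{ is not good}]\le|J|\,k^{O(1)}4^{-(w-1)k_0}$.
\end{Lemma}

\begin{proof}
We claim that $\ell$, $f$ and the value of (\ref{eq:label}) leave at most $8N$ possibilities for $j$. This is clear for $f=0$. Otherwise let $i_1>\dots>i_p$ be the support of $f$. By (\ref{eq:digit}), entry $i_c$ equals $j_{i_1}+\dots+j_{i_{c-1}}$. These entries determine $j_{i_1},\dots,j_{i_{p-1}}$. The $A^K$-component then determines $\iota(j_{i_p})$. Once $j_{i_p}$ is chosen, (\ref{eq:digit}) determines the rest of $j$. This proves the claim.

Thus, for a fixed site $v'$, a given group element lies in $\LL(j',v')$ for at most $8N3^N|D_{v'}|$ indices $j'$. Fix $j$ and a tame value of $x_j$. The sets $\LL(j,v)$ of its $R$-near sites have at most $w3^N\max_v|D_v|$ elements in total. By Lemma \ref{lem:est}(i) and (ii), the expected number of neighbors of $j$ in $\HH_R(x)$ is at most
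\[
\theta=8Nw\,9^N\max_v|D_v|^2\sum_{v'}\Pr[v'\text{ is }R\text{-near}]\ \le\ k^{O(1)}4^{-k}.
\]

If all blocks are tame but $x$ is not good, there is a sequence of $w$ distinct tame blocks in which each block after the first is adjacent to an earlier one. The blocks are independent. Exposing them in order bounds the expected number of such sequences by $|J|(w\theta)^{w-1}$. Finally, Lemma \ref{lem:est}(iii) bounds the probability of a block that is not tame by $|J|k^{O(1)}64^{-wk_0}$.
\end{proof}

We resolve collisions in $T$ stages. A collision that survives a stage will double the size of a component, so none can survive all the stages at a good word.

\begin{Definition}
Split the positions $1,\dots,N$ into consecutive \emph{stages} $1,\dots,T$, each of length $s_1s_2$. A \emph{$t$-batch} is a maximal subset of $J$ whose members agree in all positions of the stages $t,\dots,T$. In particular, the $1$-batches are single blocks.

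Fix a linear order on $J$. Let $I$ be a $t$-batch and $j\in I$. Consider the component of $j$ in the induced subgraph $\HH_r(x)[I]$. If it has at least $2^{t-1}$ vertices, let $\pi_r(j;x)$ be the number of its vertices $j'\le j$. Otherwise let $\pi_r(j;x)=0$. Define
\[
\kappa_j(x)=\sum_{r=r_t^+}^{r_{t+1}-1}\pi_r(j;x),\qquad
\lambda_I(x)=\sum_{j\in I}\kappa_j(x)\,\chi_{r_t}(x_j)\ \in\ \Z^{s_1}.
\]
\end{Definition}

The function $\lambda_I$ depends only on the blocks in $I$. The sum defining $\kappa_j$ has $3w^2$ terms.

\begin{Lemma}\label{lem:sep}
Let $x$ be good, let $I$ be a $t$-batch, and let $e$ be an arc with tail $x$ in a block $j\in I$.
\begin{enumerate}
\item[(i)] $\|\Delta_e\lambda_I\|_\infty<3w^3$.
\item[(ii)] If $t=1$ and $\Delta_eh_K=0$, then $\Delta_e\lambda_I\ne0$.
\item[(iii)] If $\Delta_e\lambda_I\ne0$, then $e$ is $r_{t+1}$-relevant, and the component of $j$ in $\HH_{r_{t+1}}(x)[I]$ has at least $2^{t-1}$ vertices.
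\item[(iv)] Let $e'$ be an arc with tail $x$ in another block $j'\in I$. Suppose that $e$ and $e'$ are $r_t$-relevant, and that $j$ and $j'$ lie in one component of $\HH_{r_t}(x)[I]$ with at least $2^{t-1}$ vertices. Then $\Delta_e\lambda_I\ne\Delta_{e'}\lambda_I$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $x'$ be the head of $e$, and let $C$ be the component of $j$ in $\HH_{r_{t+1}}(x)[I]$. Since $x$ is good, $|C|<w$. For $r_t^+\le r<r_{t+1}$, (F1) gives
\[
\HH_{r-1}(x)\subseteq\HH_r(x')\subseteq\HH_{r+1}(x)\subseteq\HH_{r_{t+1}}(x).
\]
Also, $\HH_r(x)$ and $\HH_r(x')$ differ only in edges at $j$. Hence $\Delta_e\kappa_i=0$ for $i\in I\setminus C$. Adding edges cannot decrease $\pi$, so
\[
\pi_{r-1}(i;x)\le\pi_r(i;x')\le\pi_{r+1}(i;x)<w .
\]
Summing over $r$ and telescoping gives $|\Delta_e\kappa_i|\le w$ for $i\in C$. Therefore
\begin{equation}\label{eq:approx}
\bigl\|\Delta_e\lambda_I-\kappa_j(x)\Delta_e\chi_{r_t}\bigr\|_\infty
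=\Bigl\|\sum_{i\in C}(\Delta_e\kappa_i)\,\chi_{r_t}(x'_i)\Bigr\|_\infty\le w^2 .
\end{equation}

Since $\kappa_j(x)\le3w^2(w-1)$, this proves (i). For $t=1$ we have $\lambda_I=3w^2\chi_0(x_j)$, so (ii) follows from (F3) and Lemma \ref{lem:detect}.

For (iii), suppose first that $e$ is not $r_{t+1}$-relevant. Then it changes neither $\chi_{r_t}$ nor any $\HH_r$ with $r<r_{t+1}$. Suppose next that $|C|<2^{t-1}$. Then every $\kappa_i$ with $i\in C$ vanishes at both $x$ and $x'$. In either case $\Delta_e\lambda_I=0$.

For (iv), assume $j<j'$. Then $\pi_r(j';x)\ge\pi_r(j;x)+1$ for every $r$ in the sum, so $\kappa_{j'}(x)\ge\kappa_j(x)+3w^2$. By Lemma \ref{lem:detect}, both $\Delta_e\chi_{r_t}$ and $\Delta_{e'}\chi_{r_t}$ have sup norm $1$. Now (\ref{eq:approx}) gives
\[
\|\Delta_{e'}\lambda_I\|_\infty\ge\kappa_{j'}(x)-w^2>\kappa_j(x)+w^2\ge\|\Delta_e\lambda_I\|_\infty .\qedhere
\]
\end{proof}

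The next lemma is the central step. It gives a checksum with fewer values than coordinates.

\begin{Lemma}\label{lem:seed}
For every $C_0>0$ there are arbitrarily large $b$ and checksums $h:Q^b\to F$ with $|F|<b$ and $\delta(h)\le b^{-C_0}$.
\end{Lemma}

\begin{proof}
For each $t$-batch $I$, write $\lambda_I\bmod2^{s_2}$ as $s_1s_2$ bits $\beta_{I,i}$, indexed by the positions $i$ of stage $t$. For such $i$, the element $\gamma_{j,i}$ is the same for all $j\in I$. Call it $\gamma_{I,i}$. Put $F=A^K\times U^N$ and
\[
h(x)=\sum_{j\in J}\bigl(h_K(x_j);\ |x_j|\,j\bigr)+\sum_{t=1}^T\ \sum_{t\text{-batches }I}\ \sum_{i\text{ in stage }t}\beta_{I,i}(x)\,\gamma_{I,i}.
\]
An arc $e$ in block $j$ has the label (\ref{eq:label}) with $\ell=\Delta_eh_K$ and $f_i=\Delta_e\beta_{I,i}$. Here $I$ is the $t$-batch containing $j$, and $t$ is the stage of $i$. Let $x$ be good.

\emph{No arc with tail $x$ has its label in $\{0\}\times J$.} If $f\ne0$, then (\ref{eq:digit}) vanishes at the largest $i$ with $f_i\neq0$. If $f=0$, then $\ell\ne0$ by Lemma \ref{lem:sep}(i) and (ii).

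\emph{The checksum is proper at $x$.} Suppose that distinct arcs $e,e'$ with tail $x$ have the same label. Let $j,j'$ be their blocks and $f,f'$ their vectors. If $j_{i'}=j'_{i'}$ and $f_{i'}\equiv f'_{i'}\pmod2$ for all $i'>i$, then (\ref{eq:digit}) gives
\begin{equation}\label{eq:compare}
(1+f_i)j_i=(1+f'_i)j'_i .
\end{equation}
Since $j_i,j'_i\ne0$, this forces $f_i\equiv f'_i\pmod2$.

If $j=j'$, downward induction gives $f\equiv f'\pmod 2$. The two arcs then flip the same bits from the same initial values, so $f=f'$. Hence $\Delta_eh_K=\Delta_{e'}h_K$, contrary to Lemma \ref{lem:tree}.

Otherwise let $i$ be the largest position with $j_i\ne j'_i$, and let $t$ be its stage. Downward induction gives
\begin{equation}\label{eq:agree}
f_{i'}\equiv f'_{i'}\pmod2\qquad\text{for all }i'>i,
\end{equation}
and (\ref{eq:compare}) shows that $f_i,f'_i\ne0$. The blocks $j,j'$ lie in different $t$-batches $I,I'$. By Lemma \ref{lem:sep}(iii), both arcs are $r_{t+1}$-relevant. Moreover, the components of $j$ in $\HH_{r_{t+1}}(x)[I]$ and of $j'$ in $\HH_{r_{t+1}}(x)[I']$ each have at least $2^{t-1}$ vertices. As $x$ is good, $2^{t-1}<w$, and so $t<T$.

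Thus $I\cup I'$ lies in a single $(t+1)$-batch $I''$. The common label of the two relevant arcs shows that $j$ and $j'$ are adjacent in $\HH_{r_{t+1}}(x)$. Their component within $I''$ therefore has at least $2^t$ vertices. By Lemma \ref{lem:sep}(iv) and (i), the values of $\lambda_{I''}$ at the two heads are different modulo $2^{s_2}$. So some bit of stage $t+1$ is flipped by exactly one of the arcs. This contradicts (\ref{eq:agree}).

\emph{Choice of parameters.} Append a linear coordinate of weight $(0;j)$ for each $j\in J$. By the two assertions above, the enlarged checksum is proper whenever $x$ is good. Its length is $b=(m-1)^N(a^K+1)$, and
\[
\frac b{|F|}\ \ge\ \Bigl(1-\frac Nm\Bigr)(1+a^{-K})\ \ge\ \Bigl(1-\frac{a^{-K}}4\Bigr)(1+a^{-K})\ >\ 1 .
\]
Since $N=O(\log^3w)$, we can fix $w$ so that
\[
4^{w-1}>a^{(a+1)(N+1)(C_0+1)}.
\]
Now let $k_0\to\infty$. Then $b=O(a^{(a+1)(N+1)k_0})$ and $|J|\le b$. By Lemma \ref{lem:good},
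\[
b^{C_0}\delta(h)\le b^{C_0+1}k^{O(1)}4^{-(w-1)k_0}\longrightarrow0 .\qedhere
\]
\end{proof}

\subsection{Lower bound on zero error capacity}

The relative saving in Lemma \ref{lem:seed} tends to zero as $b$ grows. We therefore fix one such checksum and lengthen it by another method, which nearly preserves the saving and nearly squares the defect.

\begin{Lemma}\label{lem:amp}
Let $U,V$ be elementary abelian $2$-groups with $|U|=m\ge4$. Let $h:Q^b\to F$ and $\phi:Q^b\to V$ be such that the joint checksum $(h,\phi)$ is proper everywhere. Put $V'=V\times U^2$ and $b'=|V|(m-1)^2b$. Then there are $h':Q^{b'}\to F\times V'$ and $\phi':Q^{b'}\to V'$ such that $(h',\phi')$ is proper everywhere and
\[
\delta(h')\le(b')^4\,\delta(h)^2 .
\]
\end{Lemma}

\begin{proof}
Let $E$ be the set of heads of the arcs at whose tails $h$ is not proper. Split it into $E_1$ and $E_2$ according to the parity of the coordinate sum. Let $\phi_E$ equal $\phi$ on $E$ and $0$ elsewhere. Use blocks $x_j\in Q^b$ indexed by $j=(j_0,j_1,j_2)\in V\times(U\setminus\{0\})^2$. With $[\cdot]$ denoting an indicator, define $\phi'(x)=\sum_j|x_j|\,j$ and
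\[
h'(x)=(0,\phi'(x))+\sum_j\bigl(h(x_j),\ \phi_E(x_j),\ [x_j\in E_1]\,j_1,\ [x_j\in E_2]\,j_2\bigr).
\]
Consider two arcs with a common tail in the same block. If $h$ does not distinguish them, both heads lie in $E$, and $\phi_E$ does. So they have different labels under $h'$. Arcs in different blocks are distinguished by $\phi'$. Hence $(h',\phi')$ is proper everywhere.

An arc in block $j$ with neither end in $E$ has an $h'$-label in $F\times\{j\}$. If an end lies in $E_c$, the other end does not, and the component $j_c$ of the label is replaced by $0$. So $h'$ can fail to be proper only when two different blocks are tails of arcs that meet $E$. For one block, this event has probability at most $(b+1)\Pr[E]\le2b^2\delta(h)$. With $M=b'/b$ independent blocks, we obtain
\[
\delta(h')\le\binom M2\,4b^4\delta(h)^2\le(b')^4\delta(h)^2.\qedhere
\]
\end{proof}

We can now prove the main result.

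\begin{Theorem}\label{thm:lower}
For every $n\ge3$ there is $c_n>0$ such that, for all sufficiently large $d$,
\[
\Theta(G_{d,n})\ \ge\ \alpha(G_{d,n})\ \ge\ (1+c_n)\,\frac{n^d}{2d+1}.
\]
\end{Theorem}

\begin{proof}
By Lemma \ref{lem:seed}, there is a checksum of length $b_0\ge8$, with group order $q_0\le b_0-1$ and defect $\delta_0\le b_0^{-410}$. Let $B$ be a power of two with $b_0\le B<2b_0$. Then $\delta_0\le B^{-205}$. Let $V_0$ be an elementary abelian $2$-group of order $B$. Take for $\phi$ a linear checksum with distinct weights in $V_0$.

For $t=0,1,\dots$, apply Lemma \ref{lem:amp} with $m=B^{t+2}$. This gives checksums with lengths $b_t$, group orders $q_t$ and defects $\delta_t$, together with auxiliary groups $V_t$. By induction,
\[
|V_t|=B^{t^2+3t+1},\qquad b_t\le B^{(t+1)^3},\qquad\delta_{t+1}\le B^{4(t+2)^3}\delta_t^2 .
\]
Since $\sum_{t\ge0}4(t+2)^32^{-t-1}=204$, we obtain
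\[
\delta_t\le(B^{204}\delta_0)^{2^t}\le B^{-2^t}.
\]
The saving survives, because
\[
\frac{b_t}{q_t}\ \ge\ \frac{b_0}{b_0-1}\prod_{i\ge0}(1-B^{-i-2})^2\ \ge\ \frac{b_0}{b_0-1}\Bigl(1-\frac1{2b_0}\Bigr)\ \ge\ 1+\frac1{2b_0}.
\]

Given a large $d$, choose $t$ with $b_t^2\le d<b_{t+1}^2$, and let $M=\lceil d/b_t\rceil$. As $d\to\infty$,
\[
Mb_t\delta_t\le2b_{t+1}^2B^{-2^t}\to0,\qquad(2M+1)b_t=(1+o(1))(2d+1).
\]
Lemma \ref{lem:code} now proves the theorem with $c_n=1/(3b_0)$.
\end{proof}

In particular, for each $n\ge3$ and all large $d$, these codes are larger by a constant factor than every single-error-correcting Lee code in $\Z_n^d$. For $n=3$ they exceed the ternary Hamming bound by a constant factor.

\subsection{Upper bound on zero error capacity}

The following bound limits the possible improvement. It is the local degree method of \cite{fvy,ck}, and we include the short proof for completeness.

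\begin{Theorem}\label{thm:upper}
For $n\ge3$ and $d\ge1$,
\[
\Theta(G_{d,n})\ \le\ \frac n{n-1}\cdot\frac{n^d}{2d}\Bigl(1+\frac1{d(n-1)}\Bigr).
\]
\end{Theorem}

\begin{proof}
Let $\nu(y)$ count the coordinates of $y$ equal to $0$ or $n-1$. The ball of radius one around $y$ in $Q^d$ is a clique. Give it weight $1/(2d-\nu(y))$. A vertex $x$ lies in $2d+1-\nu(x)$ balls, and their centers satisfy $\nu(y)\ge\nu(x)-1$. So Theorem \ref{thm:lp} gives $\Theta(G_{d,n})\le n^d\,\mathbb E[1/D]$, where $D=2d-\nu(y)$.

We have $D\ge d$. The mean of $D$ is $\bar D=2d(n-1)/n$, and its variance is at most $2d/n$. Taking expectations in
\[
\frac1D=\frac1{\bar D}-\frac{D-\bar D}{\bar D^2}+\frac{(D-\bar D)^2}{\bar D^2D}
\]
gives $\mathbb E[1/D]\le1/\bar D+2/(n\bar D^2)$, which is the claim.
\end{proof}

\subsection{Expression of zero error capacity with a non-vanishing term}

\begin{Theorem}
Fix $n\ge3$, and write the zero error capacity of the $(d,n)$-NNE channel $W$ as
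\[
\Gamma(W)=d\log_2n-\log_2(2d+1)+\varepsilon_{d,n}.
\]
Then
\[
0\ <\ \liminf_{d\to\infty}\varepsilon_{d,n}\ \le\ \limsup_{d\to\infty}\varepsilon_{d,n}\ \le\ \log_2\frac n{n-1}.
\]
\end{Theorem}

\begin{proof}
Take logarithms in Theorems \ref{thm:lower} and \ref{thm:upper}.
\end{proof}

\section{Conclusion}

For every fixed alphabet with at least three levels, we have shown that the perfect Lee code bound for the NNE channel can be improved by a constant factor in all sufficiently large dimensions. Consequently, the correction term in the capacity formula of \cite{nw} stays bounded away from zero as $d\to\infty$. The gain comes from reusing the checksum labels that cells at an extreme level leave vacant.

Our construction reuses only a tiny fraction of these labels. It remains open whether the full factor $n/(n-1)$ is attainable for some $n\ge3$.

\end{document}
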